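# Locating a Local Optimum Is Hard for Robust Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering and linear regression with outliers are usually solved by iterative algorithms that aim at a local optimum. A local coreset speeds up such an algorithm inside a given range of solutions, so one would like to choose a range that contains a local optimum. We prove that this task is PLS-hard for *$k$-median/means clustering with outliers* and for *linear regression with outliers*, even when the range is very large. For the squared error with responses in $[-1,1]$, it is hard to approximate the fitted values of any local optimum within any constant $L<1$. For the absolute error, a constant range is hard even when all input entries are integers between $-1$ and $3$. For clustering, the hardness holds with a single center and unit weights. We also give an algorithm that finds an exact local optimum of $k$-means with outliers, for every $k$, in polynomial time when the dimension or the number of outliers is fixed.

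## 1 Introduction

*Alternating minimization* is the standard way to fit a model to data with outliers. Given $n$ points and a number $z$, it discards the $z$ points with the largest losses, refits the model to the rest, and repeats. Examples include $k$-means-- (Chawla & Gionis, 2013) and the concentration steps for least trimmed squares (Rousseeuw & Van Driessen, 2006). Global optima are hard to compute (Mount et al., 2014), so these algorithms settle for a local optimum.

Ding & Wang (2020) proposed *layered sampling* to reach a local optimum faster. Given a data set $P$, an objective $\Delta$ and an initial solution $\tilde C$, it produces a small weighted set $S$ such that
$$|\Delta(S,C)-\Delta(P,C)|\le \epsilon\big(\Delta(P,\tilde C)+L\big)\tag{1}$$
for every $C$ in a range $\tilde C\pm L$ around $\tilde C$. Later work rebuilds the coreset whenever the iterates leave the range (Huang et al., 2021).

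However, (1) says nothing about where the local optima are. Their positions also cannot be read off from the progress of the algorithm. A solution that one more iteration barely improves is easy to find, but it may lie far from every local optimum.

### 1.1 Our Contributions

A local coreset leads to a local optimum only if its range contains one. We therefore ask:

*can we efficiently find a nontrivial solution range that contains a local optimum?*

The answer is negative for all four objectives considered by Ding and Wang, unless every problem in PLS (polynomial local search) can be solved in polynomial time. The results allow the algorithm to choose *any* local optimum, however poor.

- **Clustering (Theorem 1).** For points in the unit ball and every fixed $\gamma>0$, the task is PLS-hard for $L=n^{-\gamma}$. This holds for both the median and the means objectives, with $k=1$ and less than $1\%$ outliers.
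- **Least squared error (Theorem 3).** For responses in $[-1,1]$, the task is PLS-hard for every constant $L<1$, even if the distance between hyperplanes is measured only at the data points. On the same instances the zero hyperplane achieves $L=1$.
- **Least absolute error (Theorem 4).** The task is PLS-hard for $L=1/3$ on sparse data with entries in $\{-1,0,1,2,3\}$. Neither the input nor the output involves high precision.

On the positive side, Theorem 2 finds an exact local optimum of $k$-means with outliers in polynomial time if the dimension is fixed, or $z$ is fixed, or the coordinates are polynomially bounded integers. So Theorem 1 cannot be extended to any of these cases for the means objective.

The main obstacle to hardness is that a point attracts the fitted model once it becomes an inlier. It then ignores any incentive much smaller than this attraction. The usual PLS-hard instances rely on exponentially small incentives, so they cannot be embedded directly. We instead arrange the decisions in layers of geometrically growing scales, where every decision has a margin comparable to its own scale. A string can climb from the lightest layer to the heaviest if it carries a certificate that each layer checks. The same mechanism lifts the final answer to the largest scale, where a rough approximation of a local optimum reveals it.

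### 1.2 Related Works

**Coresets with outliers.** Wang et al. (2021) extended local coresets to more general losses. For clustering, coresets valid on the whole solution space are now known (Huang et al., 2023; Fang et al., 2025; Huang et al., 2026). These results preserve objective values, and our theorems do not contradict them. The difference between an almost fixed point and a point near a fixed point was emphasized by Etessami & Yannakakis (2010).

**Local optima of clustering.** Without outliers, Lloyd's method can take exponential time (Vattani, 2011), and predicting its output is PSPACE-hard (Roughgarden & Wang, 2016). Both statements concern one particular algorithm. The closest result to ours is due to Manthey et al. (2024), who proved that finding a $2$-means partition that no single-point move improves is PLS-complete. That is a stronger requirement than local optimality of the centers, so their hardness does not transfer to our problem. Li et al. (2025) pointed out that the convergence proofs for $k$-means and $k$-means-- do not establish local optimality, and gave finitely terminating repairs of $k$-means. Our algorithm uses single-point moves as in Har-Peled & Sadri (2005) and Telgarsky & Vattani (2010), and merge–split moves in the style of Ball & Hall (1965).

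**PLS reductions.** Evaluating a circuit with geometrically decreasing weights is a classical idea (Schäffer & Yannakakis, 1991). Our locks are inspired by those of Skopalik & Vöcking (2008) for approximate equilibria of congestion games. Our equilibrium notion resembles the one studied for cut games (Bhalgat et al., 2010; Caragiannis & Jiang, 2023). We prove the version we need from scratch.

### 1.3 Preliminaries

The input $P\subset\mathbb R^d$ is a multiset of $n$ rational points of unit weight, and $1\le z<n$. Repeated points are listed explicitly.

**i. $k$-Median/Means Clustering with Outliers.** Let $q\in\{1,2\}$. The loss of $p$ under $C=(c_1,\dots,c_k)$ is $\min_j\|p-c_j\|^q$. The objective $\mathcal K_q^{-z}(P,C)$ is the average of the $n-z$ smallest losses.

**ii. Linear Regression with Outliers.** Write a point as $p=(x;y)$, with features $x\in\mathbb R^{d-1}$ and response $y$. A solution is an affine function $h$, and $Res(p,h)=y-h(x)$. The loss is $|Res(p,h)|^q$, and $\mathcal{LR}_q^{-z}(P,h)$ is the average of the $n-z$ smallest losses.

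**Local optimum.** A *local optimum* is a local minimizer of the objective. An *inlier set* of a solution is any choice $H$ of $n-z$ points with the smallest losses. We write $\Delta_H$ for the total loss of $H$, as a function of the solution.

**Lemma 1.** *For regression or $k=1$, a solution is a local optimum if and only if it minimizes $\Delta_H$ for each of its inlier sets $H$. For general $k$, the same holds when $H$ also fixes an assignment of its points to nearest centers.*

*Proof.* The objective is the minimum of finitely many continuous convex functions. Near a given solution, only those attaining the minimum there matter. The solution is a local minimizer exactly when it locally minimizes each of them, and by convexity it then minimizes each globally. ∎

**Solution range.** The range $\tilde C\pm L$ consists of all $C$ with $\|c_j-\tilde c_j\|\le L$ for every $j$. The range $\tilde h\pm L$ consists of all $h$ with $|h(x)-\tilde h(x)|\le L$ for every $(x;y)\in P$. Ding and Wang require this inequality on a whole box containing the data. Their range is smaller, so our hardness results apply to it as well. To *locate a local optimum within $L$* is to output a solution whose range of size $L$ contains a local optimum.

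**The class PLS.** An instance of SINK consists of Boolean circuits $\mathrm{next}:\{0,1\}^N\to\{0,1\}^N$ and $\mathrm{val}:\{0,1\}^N\to\{0,\dots,2^M-1\}$. The goal is to find a *sink*, that is, a string $\sigma$ with $\mathrm{val}(\mathrm{next}(\sigma))\le \mathrm{val}(\sigma)$. This problem is PLS-complete (Johnson et al., 1988; Daskalakis & Papadimitriou, 2011). A task is PLS-hard if SINK reduces to it in polynomial time, so that every valid answer yields a sink.

We normalize the instance as follows. Set $\mathrm{next}(\sigma)=\sigma$ at sinks, and prepend to $\mathrm{val}$ a most significant bit that equals $1$ exactly at sinks. Then
$$\mathrm{val}(\mathrm{next}(\sigma))\ge \mathrm{val}(\sigma),\ \text{ with equality exactly at sinks.}\tag{2}$$
We still write $M$ for the number of bits, and number them from the most significant one.

## 2 The Layered Network Framework

All our reductions share three steps. We encode SINK in a network that tolerates errors, replace the network by a system of vectors, and fix the trimming threshold.

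### 2.1 Layered Networks

A *network* has $\nu$ nodes, symmetric weights $w_{ij}$ with $w_{ii}=0$, biases $b_i$, and scales $s_i\le1$ that are powers of $4$. Some nodes are *locks*, and no two locks are adjacent. The *field* of node $i$ at $x\in[0,1]^\nu$ is $f_i=b_i+\sum_jw_{ij}x_j$. We call $x$ an *equilibrium* if every lock has value $0$ or $1$, and for every node,
$$f_i>s_i\Rightarrow x_i=1,\qquad f_i<-s_i\Rightarrow x_i=0.\tag{3}$$

**Lemma 2.** *From an instance of SINK, one can construct in polynomial time a network, a polynomially bounded integer $K$, and non-lock nodes $o_1,\dots,o_N$ of scale $1$, such that:*

*(a) $|b_i|+\sum_j|w_{ij}|\le Ks_i$ for every $i$;*

*(b) in every equilibrium, $(x_{o_1},\dots,x_{o_N})$ is a sink.*

*Proof.* We identify a node with its value.

**Labels.** Let the circuit $\mathrm{val}$ have $G$ gates, including the input gates, with fan-in at most two and distinct output gates. A *label* of a gate is an assignment to its input and output wires that agrees with its truth table. There are at most $4G$ labels. Two labels *conflict* if they disagree on a wire, so distinct labels of one gate conflict. Evaluating the circuit on $\sigma$ gives a set $T(\sigma)$ of $G$ labels without conflicts. Conversely, every such set equals some $T(\sigma)$.

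**Layers.** A *layer* has a node $u_\lambda$ for each label $\lambda$ and one lock $t$, all of the same scale. It *holds* $\sigma$ if $u$ is the indicator vector of $T(\sigma)$. For each $1\le r\le M$ we build a *chain* of layers, where each layer has four times the scale of the layer below it. Let $t_r$ be the lock of the top layer of chain $r$.

A string $\sigma$ is *$r$-good* if $\mathrm{val}(\sigma)$ begins with the bits $t_1,\dots,t_{r-1},1$. Suppose $\lambda$ is a label of the $j$-th output gate and gives it the value $b$. Define $\mathrm{bad}_r(\lambda)=|b-t_j|$ if $j<r$, and $\mathrm{bad}_r(\lambda)=1-b$ if $j=r$. In all other cases, $\mathrm{bad}_r(\lambda)=0$. Each of these is an affine function of a lock.

Let $W=1000G$. In a layer of scale $s$ in chain $r$, we choose the weights and biases so that
$$\frac{f(u_\lambda)}{s}=-3+6(u^-_\lambda+t^--1)+24u^+_\lambda+Wt-20W\Big(\mathrm{bad}_r(\lambda)+\sum_{\lambda'\text{ conflicts with }\lambda}u_{\lambda'}\Big)+\text{noise},\tag{4}$$
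$$\frac{f(t)}{s}=W\Big(\sum_\lambda u_\lambda-G+\frac12\Big)+24\sum_\lambda u^+_\lambda+\text{noise}.\tag{5}$$
The superscripts $-$ and $+$ refer to the layers below and above. The terms with coefficient $24$ are the symmetric counterparts of the terms with coefficient $6$ in the layer above. In a top layer, $u^+=0$. In a bottom layer, $t^-=1$ and $u^-$ is the output of the controller. The controller and the noise are defined next.

**Controller.** The controller is a circuit of AND and NOT gates. It first computes $t_r\wedge u_\lambda$ for every node $u_\lambda$ in the top layer of every chain $r$. From these bits and $t_1,\dots,t_M$, it extracts the string $\sigma^*$ held at the top of the last chain with $t_r=1$. If there is no such chain, $\sigma^*=0^N$. It outputs the indicator vector of $T(\mathrm{next}(\sigma^*))$.

Each gate is a non-lock node. An AND gate of scale $s$ with inputs $a,a'$ has field $s\,(6a+6a'-9+\text{noise})$. A NOT gate has field $s\,(3-6a+\text{noise})$.

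**Scales.** List the top layers of chains $1,\dots,M$, then the controller's gates in topological order, and finally all bottom layers as one entry. Give the entries the scales $1,\Gamma^{-1},\Gamma^{-2},\dots$, where $\Gamma$ is a power of $4$. Each chain has a layer at every power of $4$ between its bottom and top scales.

Three kinds of edges have so far been written only in the field of their lighter endpoint: those in $\mathrm{bad}_r$, the wires into controller gates, and the edges from the controller to the bottom layers. Their contribution to the heavier endpoint, divided by its scale $s$, is the noise.

A lock has at most four edges of the first kind into each layer of a later chain, and the scales in that chain sum to at most $2s/\Gamma$. Edges of the other two kinds have weight at most $6s/\Gamma$, and their number does not depend on $\Gamma$. Hence a polynomially large $\Gamma$ makes the total absolute weight of these edges at most $s$, so $|\text{noise}|\le1$. The network has polynomial size, and (a) holds with $K=O(G^2)$.

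**Analysis.** Fix an equilibrium. The following claim is proved in Appendix A.

**Claim 1.** *A layer of chain $r$ with $t=1$ holds an $r$-good string.*

If $t_r=1$, both inputs of a gate $t_r\wedge u_\lambda$ are Boolean by Claim 1. If $t_r=0$, the gate has field at most $-2s$ for any $u_\lambda\in[0,1]$. By (3) and induction over the gates, the controller computes correctly. Let $\sigma'=\mathrm{next}(\sigma^*)$. We show that
$$\sigma'\text{ is }r\text{-good}\ \Longrightarrow\ t_r=1.\tag{6}$$

Suppose that $\sigma'$ is $r$-good and $t_r=0$. Walk down chain $r$ from the top, and let $\ell$ be the last layer of the initial run of layers with $t=0$. Every layer above $\ell$ has $t=t^-=0$. By induction from the top, each of them has $u^+=0$, so (4) is at most $-2$ there and $u=0$.

Layer $\ell$ therefore has $u^+=0$, $t=0$ and $t^-=1$. Its vector $u^-$ is the indicator of $T(\sigma)$ for an $r$-good string $\sigma$, either by Claim 1 or because $\ell$ is the bottom layer. For $\lambda\notin T(\sigma)$, the value (4) is at most $-2$, so $u_\lambda=0$. For $\lambda\in T(\sigma)$, the penalty in (4) then vanishes, so (4) is at least $2$ and $u_\lambda=1$. Now (5) is at least $W/2-1>1$, which contradicts $t=0$. This proves (6).

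Let $\mathbf t$ be the integer with bits $t_1,\dots,t_M$. By Claim 1 and the choice of $\sigma^*$, we have $\mathrm{val}(\sigma^*)\ge\mathbf t$. If $\mathrm{val}(\sigma')>\mathbf t$, the first bit $r$ at which they differ contradicts (6). Therefore
$$\mathbf t\le \mathrm{val}(\sigma^*)\le \mathrm{val}(\sigma')\le\mathbf t.$$
By (2), $\sigma^*$ is a sink, and so $t_1=1$. The top layer of chain $1$ thus holds a $1$-good string, which is a sink. Let $o_j$ be its node for the label "input $j$ equals $1$". ∎

### 2.2 Vector Systems

A *vector system* has $\mu$ *items* $a$, each with a vector $v_a\in\mathbb Q^E$ and a threshold $\theta_a\in\mathbb Q$. Here $E$ is a finite set of coordinates. Put
$$A_e=\sum_a|v_{a,e}|,\qquad \tau_a=|\theta_a|+\sum_e|v_{a,e}|A_e,$$
and note that $\tau_a\ge|\theta_a|+\|v_a\|^2$. A set $I$ of items and a vector $\psi\in\mathbb R^E$ are *$\eta$-balanced* if:

- **(B1)** $\big|\psi_e-\sum_{a\in I}v_{a,e}\big|\le\eta A_e$ for every $e$;
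- **(B2)** $\langle v_a,\psi\rangle-\theta_a$ is at least $-\eta\tau_a$ for $a\in I$, and at most $\eta\tau_a$ for $a\notin I$.

Condition (B1) will come from fitting the model to its inliers, and (B2) from trimming.

**Lemma 3.** *From an instance of SINK, one can construct in polynomial time a vector system and a number $\eta\le1/8$ with the following properties. The integer $1/\eta$ and all $A_e,\tau_a$ are polynomially bounded. There are coordinates $1,\dots,N\in E$ with $A_j=1$. For every $\eta$-balanced pair $(I,\psi)$, some sink $\sigma$ satisfies $|\psi_j-\sigma_j|\le\eta$ for all $j\le N$.*

*Proof.* Take the network of Lemma 2. We first give each node a vector $V_i$. Create one coordinate $e$ for each edge $\{i,j\}$, named so that $j$ is not a lock, and set
$$V_{i,e}=\frac{\sqrt{s_i}}{2\nu},\qquad V_{j,e}=\frac{2\nu w_{ij}}{\sqrt{s_i}}.$$
For $j\le N$, create a coordinate $j$ with $V_{o_j,j}=1$. All other entries are zero. Then $\langle V_i,V_j\rangle=w_{ij}$ for $i\ne j$.

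Let $B=10\nu^3K^2$ and $\eta=1/(8B)$. Put $B_i=1$ for locks and $B_i=B$ for other nodes. Since $|w_{ij}|\le K\sqrt{s_is_j}$, every node satisfies $\|V_i\|^2\le B_is_i/2$. Node $i$ gives $B_i$ items $a=(i,l)$, for $1\le l\le B_i$, with
$$v_a=\frac{V_i}{B_i},\qquad \theta_a=\frac1{B_i}\Big(\frac{l}{B_i}\|V_i\|^2-b_i\Big).$$
The staggered thresholds cancel the attraction of a node to itself. We have $A_e\le1+2\nu K$ and
$$B_i\tau_a\le|b_i|+2\|V_i\|^2+\sum_j|w_{ij}|\le2Bs_i.$$

Let $(I,\psi)$ be $\eta$-balanced. Let $x_i$ be the fraction of the items of node $i$ that lie in $I$, so locks have Boolean values. For $\psi^*=\sum_{a\in I}v_a=\sum_jx_jV_j$ and $a=(i,l)$,
$$B_i\big(\langle v_a,\psi^*\rangle-\theta_a\big)=f_i+\|V_i\|^2\Big(x_i-\frac l{B_i}\Big).\tag{7}$$
By (B1), $|\langle v_a,\psi-\psi^*\rangle|\le\eta\tau_a$. Also $2\eta B_i\tau_a\le s_i/2$. So by (B2), the value (7) is at least $-s_i/2$ if $a\in I$, and at most $s_i/2$ otherwise.

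If $x_i>0$, some item with $l\ge B_ix_i$ is in $I$, which gives $f_i\ge-s_i/2$. If $x_i<1$, some item with $l\le B_ix_i+1$ is not in $I$, which gives $f_i\le s_i/2+\|V_i\|^2/B_i\le s_i$. Hence $x$ is an equilibrium. Since $\psi^*_j=x_{o_j}$, Lemma 2 and (B1) finish the proof. ∎

From now on we fix this system, together with a polynomial upper bound $U$ on $\mu$, $|E|$, $1/\eta$ and all $A_e,\tau_a$. Two of our constructions use a small parameter $\delta$. There, $o(1)$ denotes a quantity of absolute value $O(U^{O(1)}\sqrt\delta)$. We take $1/\delta$ to be a polynomially bounded even integer, large enough that each such quantity is less than $\eta/2$.

### 2.3 Fixing the Threshold

**Lemma 4.** *Consider regression or $k=1$, and suppose that $P$ contains $2z$ copies of a point, called pegs. Suppose that at some local optimum, at most $z$ other points have a loss at least that of a peg. Then this solution minimizes $\Delta_H$ for an inlier set $H$ consisting of some pegs and all points whose loss is strictly smaller than that of a peg.*

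*Proof.* Let $z'\le z$ be the number of those other points. Discarding them and $z-z'$ pegs gives an inlier set. Apply Lemma 1. ∎

## 3 $k$-Median/Means Clustering with Outliers

**Theorem 1.** *Fix $q\in\{1,2\}$ and $\gamma>0$. It is PLS-hard to locate a local optimum of $\mathcal K_q^{-z}$ within $n^{-\gamma}$, even if $k=1$, $z<n/100$, and $P$ lies in the unit ball.*

**Theorem 2.** *Let $k\le n-z$. From any initial solution, Algorithm 1 below finds a local optimum of $\mathcal K_2^{-z}$ whose cost is no larger. Its running time is a polynomial in the input size times $\min\{n^{O(d)},n^z\}$. If $P\subset\{0,\dots,D\}^d$, the running time is also polynomial in the input size and $D$.*

**Remark 1.** (1) Each iteration of Algorithm 1 takes polynomial time and lowers the cost. So finding a local optimum of $\mathcal K_2^{-z}$ belongs to PLS, and by Theorem 1 it is PLS-complete.

(2) For $k=1$ and $q=2$, the range in Theorem 1 cannot be made constant unless PLS is solvable in polynomial time. Every local optimum is a mean of data points, so it is within $L$ of a mean of $\lceil1/L^2\rceil$ data points (Inaba et al., 1994). For constant $L$, one could decode every such mean and test whether the result is a sink.

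### 3.1 Proof of Theorem 1

Let $R$ be a positive integer to be chosen, and put
$$z=\mu R,\qquad \kappa=\frac{6^{q-2}}{\mu\,(120+2\cdot6^{q-1}+2\cdot6^{q-2})},\qquad \xi_a=\frac{\delta^2\big(2\kappa\theta_a-\|v_a\|^2\big)}{12}.$$
The instance lies in $\mathbb R\times\mathbb R\times\mathbb R^E$ and consists of:

- *anchors*: $60z$ copies of each of $p_\pm=(\pm1,0,0)$, and $2\cdot6^{q-1}z$ copies of $p_0=(0,-1,0)$;
- $2z$ pegs at $p_*=(0,6,0)$;
- $R$ copies of $p_a=(0,\,6+\xi_a,\,\delta v_a)$ for each item $a$.

Thus $n\ge125z$. Moreover, $|\xi_a|\le\delta^2\tau_a$ and $\|p_a-p_*\|\le2\delta U\le1$. Let $c=(c_1,c_2,c')$ be any local optimum.

**The anchors are inliers.** Suppose $\|c\|\ge2$, and move $c$ toward the origin at unit speed. The loss of each anchor falls at a rate of at least $1/2$. The loss of any other point grows at a rate of at most $14$. An inlier set contains at least $119z$ anchors and at most $3z$ other points, so its total loss falls. This contradicts Lemma 1.

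Hence $\|c\|<2$, and every anchor is strictly closer to $c$ than $p_*$ is. Let
$$I=\{a:\|p_a-c\|<\|p_*-c\|\}.$$
By Lemma 4, $c$ minimizes $\Delta_H$, where $H$ consists of all anchors, all copies of $p_a$ for $a\in I$, and some pegs. Exactly $2z$ points of $H$ are not anchors.

**The center is near the origin.** For $\|x\|\le2$, we have $\Delta_H(x)/z=F(x)+O(\delta U)$, where
$$F(x)=60\|x-p_+\|^q+60\|x-p_-\|^q+2\cdot6^{q-1}\|x-p_0\|^q+2\|x-p_*\|^q.$$
The function $F$ is convex, and at the origin it has zero gradient and a positive definite Hessian. It depends only on the first two coordinates and the norm of the rest. So $F(x)-F(0)=\Omega(\|x\|^2)$ on this ball, with an absolute constant. Since $\Delta_H(c)\le\Delta_H(0)$, we get $\|c\|=o(1)$.

**The center gives a balanced pair.** Now $c$ is not a data point, so the gradient condition is
$$\sum_{p\in H}\|p-c\|^{q-2}(p-c)=0.$$
The factor $\|p-c\|^{q-2}$ equals $1+o(1)$ for anchors and $6^{q-2}(1+o(1))$ for the other points. Taking the coordinates in $E$, we obtain
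$$c'=\delta\kappa\sum_{a\in I}(1+o(1))\,v_a.$$
So $\psi=c'/(\delta\kappa)$ satisfies (B1). Next,
$$\begin{aligned}\|p_a-c\|^2-\|p_*-c\|^2&=12\xi_a+\xi_a(\xi_a-2c_2)+\delta^2\|v_a\|^2-2\delta^2\kappa\langle v_a,\psi\rangle\\&=2\delta^2\kappa\big(\theta_a-\langle v_a,\psi\rangle+o(1)\,\tau_a\big),\end{aligned}$$
where we used $|\xi_a|\le\delta^2\tau_a$ and $1/\kappa=O(U)$. By the definition of $I$, (B2) holds.

By Lemma 3, there is a sink $\sigma$ with $|c'_j/(\delta\kappa)-\sigma_j|\le1/8$ for all $j\le N$. Any point within $\delta\kappa/4$ of $c$ therefore reveals $\sigma$ by rounding. Finally, divide all points by $7$ to place them in the unit ball. None of the estimates depends on $R$, so a polynomially large $R$ ensures $n^{-\gamma}\le\delta\kappa/28$. ∎

### 3.2 Proof of Theorem 2

The algorithm maintains $z$ outliers $Z$ and nonempty clusters $P_1,\dots,P_k$ with means $c_1,\dots,c_k$. Let $\Phi$ be the sum of the squared distances from the inliers to their means. Let $r$ be the largest of these distances, attained by a point $p_0\in P_j$. We use three kinds of moves, each of which must leave all clusters nonempty:

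- a *transfer* moves one inlier to another cluster;
- an *exchange* discards one inlier and adds one outlier to some cluster;
- a *merge–split* merges two clusters and makes one inlier a new cluster.

A move is *large* if it lowers $\Phi$ by at least $r^2/(100n^3)$.

> **Algorithm 1: Local Optimum for $k$-Means-Outlier**
>
> **Input:** $P$, $k$, $z$ and an initial solution.
>
> 1. Form the outliers and clusters of the initial solution. Fill each empty cluster with one point from a cluster of size at least two.
> 2. Recompute the means, $\Phi$, $r$ and $j$. If $\Phi=0$, stop.
> 3. If there is a large move, apply it and go to Step 2.
> 4. Select the $|P_j|$ points of $P_j\cup Z$ nearest to $c_j$. Do this twice, breaking ties in increasing and in decreasing lexicographic order. If one selection differs from $P_j$ as a multiset, make it the new $P_j$, update $Z$, and go to Step 2. Otherwise, stop.
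>
> **Output:** $C=(c_1,\dots,c_k)$.

Step 1 does not increase the cost, and $\Phi=0$ is optimal. Consider a cluster with $m$ points and mean $c$. Removing $p$ lowers $\Phi$ by $\frac m{m-1}\|p-c\|^2$, and adding $p$ raises it by $\frac m{m+1}\|p-c\|^2$. Replacing $p$ by $p'$ lowers it by
$$\|p-c\|^2-\|p'-c\|^2+\|p-p'\|^2/m.\tag{8}$$

**Lemma 5.** *Whenever Step 4 is reached:*

*(a) every inlier is strictly closer to its own mean than to any other mean;*

*(b) every outlier is farther than $r$ from every $c_l$ with $l\ne j$;*

*(c) if some outlier is within $r$ of $c_j$, every inlier outside $P_j$ has squared distance at most $(1-\frac1{2n})r^2$ to its mean.*

*Proof.* Take two clusters $P_i,P_l$, named so that $l\ne j$. Reassigning $P_l$ to $c_i$ and making $p_0$ a cluster gains at least $r^2-n\|c_i-c_l\|^2$. This move is not large, so $\|c_i-c_l\|^2\ge r^2/(2n)$.

An inlier violating (a) therefore has squared distance at least $r^2/(8n)$ to its mean, and transferring it gains at least $r^2/(8n^2)$. If (b) fails, discarding $p_0$ and adding the outlier to $P_l$ gains at least $r^2/n$. If (c) fails, discarding the offending inlier and adding the outlier to $P_j$ gains at least $r^2/(2n)$. Each removed point differs from its mean, so no cluster becomes empty. All three moves would be large. ∎

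**Correctness.** Suppose the algorithm stops in Step 4. Both extreme selections equal $P_j$, so every selection of $|P_j|$ nearest points equals $P_j$ as a multiset. Hence no outlier is closer than $r$ to $c_j$. If one is at distance exactly $r$, then all points of $P_j\cup Z$ at that distance coincide. Together with Lemma 5, this shows that the inlier set of $C$ and its assignment to nearest centers are unique, up to identical points. The centers are the means, so $C$ is a local optimum by Lemma 1.

**Running time.** Since $r^2\ge\Phi/n$, a large move multiplies $\Phi$ by at most $1-1/(100n^4)$. A nonzero $\Phi$ is at least half of the smallest positive squared distance in $P$. So there are polynomially many large moves.

Every update in Step 4 strictly lowers $\Phi$. This is clear if the new selection has a smaller cost at $c_j$. Otherwise both selections are nearest ones, and the lexicographically extreme one has a different sum, so the mean moves.

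Next we show that consecutive updates in Step 4 use the same cluster. Pair the leaving points with the entering points. Each entering point is at least as close to $c_j$ as its partner. No exchange is large, so by (8) the partners are within $r/(10n)$ of each other. The mean also moves by at most $r/(10n)$. The new $P_j$ thus has a point at squared distance at least $(1-\frac1{5n})^2r^2>(1-\frac1{2n})r^2$ from its mean. By Lemma 5(c), the index $j$ stays the same.

Between two large moves, the pool $P_j\cup Z$ is therefore fixed, and no selection repeats. There are at most $n^z$ selections. Each one also consists of the points nearest to $c_j\pm(\epsilon,\epsilon^2,\dots,\epsilon^d)$ for an infinitesimal $\epsilon$. So it is determined by a cell in the arrangement of the bisectors of distinct points, and there are $n^{O(d)}$ cells. Finally, on the grid $\{0,\dots,D\}^d$, each update lowers $\Phi\le ndD^2$ by a positive multiple of $1/|P_j|$. This allows at most $n^2dD^2$ updates. ∎

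## 4 Linear Regression with Outliers

For regression, the hard range is a constant fraction of the spread of the responses.

**Theorem 3.** *Fix $0\le L<1$. It is PLS-hard to locate a local optimum of $\mathcal{LR}_2^{-z}$ within $L$, even if all responses lie in $[-1,1]$ and every local optimum lies in the range $0\pm1$.*

**Theorem 4.** *It is PLS-hard to locate a local optimum of $\mathcal{LR}_1^{-z}$ within $1/3$, even if all entries of $P$ lie in $\{-1,0,1,2,3\}$ and each point has at most three nonzero features.*

### 4.1 Proof of Theorem 3

We embed the vector system and attach a long *ramp* of points to each output bit. The bit decides which end of its ramp is denser. One regression coefficient then slides to that end, as in the mean shift procedure (Fukunaga & Hostetler, 1975).

Fix an integer $\Lambda\ge3$ with $(\Lambda-2)/(\Lambda+1)>L$. Put $\rho=1/(4\Lambda^2)$, $\zeta=\rho/192$ and $\mathcal B=\{-\Lambda,-\Lambda+\zeta,\dots,\Lambda\}$. These depend only on $L$. Let
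$$n_1=N|\mathcal B|,\quad R=n_1/\delta^2,\quad z=\mu R+n_1,\quad J=R/(2\delta),\quad \alpha=1/(4\Lambda J).$$
The features lie in $\mathbb R^E\times\mathbb R^N$, whose unit vectors are written $\mathbf 1_e$ and $\mathbf 1'_j$. The instance consists of:

- *anchors*: $J$ copies of each of $(\pm\mathbf 1_e;0)$ and $(\pm\alpha\mathbf 1'_j;0)$;
- $2z$ pegs $(0;1)$;
- $R$ copies of $p_a=(v_a;\,1+\delta\theta_a)$ for each item $a$;
- *ramp points* $\big(\mathbf 1'_j-\frac{\rho b^2}{\delta}\mathbf 1_j;\ b-\frac{\rho b^2}{2}\big)$ for $j\le N$ and $b\in\mathcal B$.

Let $h$ be any local optimum. Write its coefficients as $\beta\in\mathbb R^E$ and $g\in\mathbb R^N$, and its intercept as $\beta_0$.

For any inlier set $H$, Lemma 1 gives $\Delta_H(h)\le\Delta_H(0)=O(z)$. Since $z/J\le4\mu\delta$, at least $J/2$ copies of each anchor lie in $H$. So every anchor has residual $O(\sqrt{z/J})=o(1)$. It follows that $\beta_0$ and all $\beta_e$ are $o(1)$, and that the pegs and the points $p_a$ have residuals $1+o(1)$.

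Lemma 4 now applies, because only $z$ points are neither anchors nor pegs. We use the set $H$ that it provides. This set contains all anchors. With $\psi=\beta/\delta$, it contains the copies of $p_a$ exactly for $a$ in
$$I=\{a:\langle v_a,\psi\rangle>\theta_a\}.$$
So (B2) holds. The normal equation for $\beta_e$ is
$$2J\beta_e=R\sum_{a\in I}Res(p_a,h)\,v_{a,e}+\epsilon_e,$$
where $\epsilon_e$ is the contribution of the ramp points. It vanishes unless $e$ is one of the coordinates $1,\dots,N$, for which $A_e=1$. Inliers have absolute residuals at most $2$, so $|\epsilon_e|\le n_1/\delta=\delta R$. Dividing the equation by $R$ gives (B1). By Lemma 3, some sink $\sigma$ satisfies $|\psi_j-\sigma_j|\le1/8$ for all $j\le N$.

Let $Y_j=g_j+\beta_0$ be the fitted value at the point of ramp $j$ with $b=0$. The following claim is proved in Appendix B.

**Claim 2.** *We have $|Y_j|\le\Lambda+\frac14$. Moreover, $Y_j\le-\Lambda+2$ if $\sigma_j=1$, and $Y_j\ge\Lambda-2$ if $\sigma_j=0$.*

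The fitted values on ramp $j$ are $Y_j-\rho b^2\psi_j$, and all fitted values outside the ramps are $o(1)$. So all responses and fitted values are at most $\Lambda+1$ in absolute value. Divide the responses by $\Lambda+1$, which rescales the local optima in the same way. Every local optimum then lies in $0\pm1$. If $h\in\tilde h\pm L$, then $\tilde h(\mathbf 1'_j)$ has the sign of $Y_j$, and these signs reveal $\sigma$. ∎

### 4.2 Proof of Theorem 4

Under the absolute error, repeated points enforce linear equations exactly. We use this to generate tiny coefficients by repeated halving.

Let $Q=1/\eta$. Introduce variables $\chi_e$, and write $\psi_e=A_e\chi_e$. Consider the following affine forms in $\chi$:
$$\ell_{e,i}=\epsilon\,\frac{A_e}{2Q}\Big(\psi_e-\frac{iA_e}{Q}\Big)\quad(-Q\le i\le Q),\qquad \ell_a=\epsilon\big(\langle v_a,\psi\rangle-\theta_a\big).$$
Choose $\epsilon>0$ to be a common denominator divided by a large power of two. Then all coefficients, including the constant terms, are dyadic rationals of polynomial length. We can also ensure that their absolute values sum to at most $1/2$ over all forms.

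Compute each form by its own program, with instructions $w=0$, $w=1$, $w=w'/2$ and $w=w'\pm w''$. For each nonzero binary digit of a coefficient, the program halves $\chi_e$ or the constant $1$ the required number of times. It then adds or subtracts the result to a running sum. The programs have polynomial size, and each new variable is used at most once. Denote their outputs by $w_{e,i}$ and $w_a$.

The regression coefficients are the $\chi_e$ and the program variables. For a linear form $\lambda$ in them, let $[\lambda=y]$ be the point whose features are the coefficients of $\lambda$ and whose response is $y$. Its residual is $y-\lambda-\beta_0$, where $\beta_0$ is the intercept. Let $z=\mu$. The instance consists of:

- $z+2$ copies of the point $[w=0]$, $[w=1]$, $[2w-w'=0]$ or $[w-w'\mp w''=0]$ for each instruction;
- $z+2$ copies of each *box point* $[\chi_e=1]$ and $[\chi_e=-1]$;
- one point $[w_{e,i}=0]$ for each pair $(e,i)$, and one point $[w_a=3]$ for each item $a$;
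- $2z$ pegs $[0=3]$;
- copies of $[0=0]$, whose number exceeds that of all other points by $z+1$.

**Lemma 6.** *Let $H$ be any $n-z$ points of this instance. Every minimizer of $\Delta_H$ has $\beta_0=0$, satisfies all instructions, and has $\chi\in[-1,1]^E$.*

*Proof.* Resetting $\beta_0$ to zero saves $|\beta_0|$ on each copy of $[0=0]$ and costs at most $|\beta_0|$ on any other point. Those copies form a strict majority of $H$, so $\beta_0=0$.

Let $\omega$ be the sum of the absolute residuals of the instructions, counting each once. Recompute all program variables from $\chi$. This saves at least $2\omega$, since $H$ has at least two copies of each instruction. No instruction amplifies an error, and each program variable is used at most once. So the outputs change by at most $\omega$ in total, and hence $\omega=0$.

Finally, suppose $|\chi_e|=1+\omega'$ with $\omega'>0$. Clip $\chi_e$ to $[-1,1]$ and recompute the programs. This saves at least $2\omega'$ on the box points, and changes the outputs by at most $\omega'/2$ in total. So the solution was not a minimizer. ∎

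Call a solution *consistent* if it satisfies the conclusions of Lemma 6. By Lemma 1, every local optimum $h$ is consistent, so its outputs have absolute values at most $1/2$. The pegs have loss $3$, the point of item $a$ has loss $3-\ell_a$, and every other point has loss at most $2$.

By Lemma 4, $h$ minimizes $\Delta_H$, where $H$ omits only some pegs and the items outside $I=\{a:\ell_a>0\}$. In particular, (B2) holds. On consistent solutions, the box points have a constant total loss. So with $H$ fixed,
$$\Delta_H=\text{const}+\epsilon\sum_e\Big(\varphi_e(\psi_e)-\psi_e\sum_{a\in I}v_{a,e}\Big),\qquad \varphi_e(x)=\frac{A_e}{2Q}\sum_{i=-Q}^{Q}\Big|x-\frac{iA_e}Q\Big|.$$
Thus each $\psi_e$ minimizes its own term over $[-A_e,A_e]$.

Between $iA_e/Q$ and $(i+1)A_e/Q$, the slope of $\varphi_e$ is $(i+\frac12)A_e/Q$, which is within $A_e/(2Q)$ of the argument. If $\psi_e<A_e$, the right derivative of the term is nonnegative, and so
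$$\sum_{a\in I}v_{a,e}\le\psi_e+\frac{A_e}{2Q}.$$
If $\psi_e=A_e$, this inequality follows from the definition of $A_e$. The lower bound is symmetric, so (B1) holds.

The fitted value at the point $[\chi_j=1]$ is $\chi_j=\psi_j$. By Lemma 3, these values for $j\le N$ are within $1/8$ of the bits of a sink. Since $1/8+1/3<1/2$, any $\tilde h$ with $h\in\tilde h\pm\frac13$ reveals that sink by rounding. ∎

## 5 Conclusion

For clustering and regression with outliers, finding a range that contains a local optimum is as hard as any problem in PLS. For least trimmed squares, the trivial range can be the best one available in polynomial time. Worst-case guarantees for local coresets and alternating minimization must therefore concern objective values or approximate stationarity, or else use assumptions such as those of Theorem 2.

Our instances are adversarial and high-dimensional, so they do not explain behavior on typical data. Two questions remain open here: whether a constant range is hard for clustering with many centers, and whether Theorem 2 has an analogue for $k$-median.

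## References

- Ball, G. and Hall, D. ISODATA, a novel method of data analysis and pattern classification. Stanford Research Institute, 1965.
- Bhalgat, A., Chakraborty, T., and Khanna, S. Approximating pure Nash equilibrium in cut, party affiliation, and satisfiability games. *EC*, 2010.
- Caragiannis, I. and Jiang, Z. Computing better approximate pure Nash equilibria in cut games via semidefinite programming. *STOC*, 2023.
- Chawla, S. and Gionis, A. $k$-means--: A unified approach to clustering and outlier detection. *SDM*, 2013.
- Daskalakis, C. and Papadimitriou, C. Continuous local search. *SODA*, 2011.
- Ding, H. and Wang, Z. Layered sampling for robust optimization problems. *ICML*, 2020.
- Etessami, K. and Yannakakis, M. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.*, 2010.
- Fang, Z., Huang, L., and Yang, R. Coreset for robust geometric median: Eliminating size dependency on outliers. arXiv:2510.24621, 2025.
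- Fukunaga, K. and Hostetler, L. The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Inf. Theory*, 1975.
- Har-Peled, S. and Sadri, B. How fast is the $k$-means method? *Algorithmica*, 2005.
- Huang, J., Huang, R., Liu, W., Freris, N., and Ding, H. A novel sequential coreset method for gradient descent algorithms. *ICML*, 2021.
- Huang, L., Jiang, S. H.-C., Lou, J., and Wu, X. Near-optimal coresets for robust clustering. *ICLR*, 2023.
- Huang, P., Li, Y., and Wu, X. Near-tight robust coresets for clustering in Euclidean spaces. arXiv:2611.34063, 2026.
- Inaba, M., Katoh, N., and Imai, H. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *SoCG*, 1994.
- Johnson, D., Papadimitriou, C., and Yannakakis, M. How easy is local search? *J. Comput. Syst. Sci.*, 1988.
- Li, M., Metel, M., and Takeda, A. Modified K-means algorithm with local optimality guarantees. *ICML*, 2025.
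- Manthey, B., Morawietz, N., van Rhijn, J., and Sommer, F. Complexity of local search for Euclidean clustering problems. arXiv:2312.14916, 2024.
- Mount, D., Netanyahu, N., Piatko, C., Silverman, R., and Wu, A. On the least trimmed squares estimator. *Algorithmica*, 2014.
- Roughgarden, T. and Wang, J. The complexity of the $k$-means method. *ESA*, 2016.
- Rousseeuw, P. and Van Driessen, K. Computing LTS regression for large data sets. *Data Min. Knowl. Discov.*, 2006.
- Schäffer, A. and Yannakakis, M. Simple local search problems that are hard to solve. *SIAM J. Comput.*, 1991.
- Skopalik, A. and Vöcking, B. Inapproximability of pure Nash equilibria. *STOC*, 2008.
- Telgarsky, M. and Vattani, A. Hartigan's method: $k$-means clustering without Voronoi. *AISTATS*, 2010.
- Vattani, A. $k$-means requires exponentially many iterations even in the plane. *Discrete Comput. Geom.*, 2011.
- Wang, Z., Guo, Y., and Ding, H. Robust and fully-dynamic coreset for continuous-and-bounded learning (with outliers) problems. *NeurIPS*, 2021.

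## A Proof of Claim 1

Since $t=1$, the value (5) is at least $-1$. Its last two terms sum to at most $96G+1$, so
$$\sum_\lambda u_\lambda\ge G-\frac12-\frac{96G+2}{W}\ge G-0.6.\tag{9}$$
If $u_\lambda>0$, the value (4) is at least $-1$, so
$$\mathrm{bad}_r(\lambda)+\sum_{\lambda'\text{ conflicts with }\lambda}u_{\lambda'}\le\frac{W+29}{20W}<0.1.\tag{10}$$

By (10), a gate with two or more positive labels has total value less than $0.2$. Hence every gate has total value at most $1$. By (9), every gate then has total value at least $0.4$. So each gate has exactly one positive label, and its value is at least $0.4$.

Using (10) again, these $G$ labels have no conflicts. They also have $\mathrm{bad}_r=0$, because locks are Boolean. So they form $T(\sigma)$ for an $r$-good string $\sigma$. For each of them, the value (4) is at least $W-10>1$, and thus $u_\lambda=1$. ∎

## B Proof of Claim 2

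Write $Y=Y_j$ and $u=\psi_j-\frac12$. Then $\frac14\le|u|\le1$, and $u>0$ exactly when $\sigma_j=1$. The ramp point with parameter $b$ has residual $\pi(b)-Y$, where
$$\pi(b)=b+\rho ub^2.$$
We have $|\pi(b)-b|\le\frac14$ on $\mathcal B$, and consecutive values of $\pi$ increase by between $\zeta/2$ and $3\zeta/2$.

Let $t_0=1-\beta_0\in[0.9,1.1]$ be the residual of a peg. The ramp points in $H$ are those with $|\pi(b)-Y|<t_0$. So the normal equation for $g_j$ is
$$\sum_{b:\ |\pi(b)-Y|<t_0}\big(\pi(b)-Y\big)=\frac{Y-\beta_0}{8\Lambda^2J}.\tag{11}$$
If $Y>\pi(\Lambda)$, the left side is nonpositive and the right side is positive. The case $Y<\pi(-\Lambda)$ is excluded in the same way. Thus $\pi(-\Lambda)\le Y\le\pi(\Lambda)$. In particular, $|Y|\le\Lambda+\frac14$, and the right side of (11) is less than $\frac12$ in absolute value.

Let $u>0$, and suppose that $Y-t_0\ge\pi(-\Lambda)$. The sum in (11) runs over consecutive parameters $b_0<\dots<b_m$, with
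$$\pi(b_0)\le Y-t_0+\tfrac32\zeta,\qquad Y\le\pi(b_m)<Y+t_0.$$
It follows that $(m+1)\zeta\ge\frac23t_0\ge0.6$, and so $(m-1)\zeta\ge\frac12$. Since $\pi$ is quadratic, the average of the terms on the left side of (11) is
$$\frac{\pi(b_0)+\pi(b_m)}2-Y-\frac{\rho u\zeta^2m(m-1)}6\ \le\ \frac{3\zeta}4-\frac{\rho}{96}\ \le\ -\zeta.$$
The left side is therefore at most $-(m+1)\zeta\le-\frac12$, a contradiction. Hence $Y<\pi(-\Lambda)+t_0\le-\Lambda+2$.

The case $u<0$ follows by changing the signs of $b$, $u$, $Y$ and $\beta_0$ in (11), with $t_0$ fixed. ∎
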